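\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{prb}[thm]{Problem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\xs}{x^\star}
\newcommand{\fs}{f^\star}
\newcommand{\ft}{\tilde f}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The quantum query complexity of matrix balancing\\ with prescribed differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix scaling and matrix balancing are instances of a single problem: given a non-negative $n\times n$ matrix $A$ and a vector $d$, find a positive diagonal $X$ such that the row sums of $XAX^{-1}$ minus its column sums are close to $d$. Van Apeldoorn, Gribling, Li, Nieuwboer, Walter and de Wolf solved the two special cases in quantum time $\Ot(\sqrt{mn}/\eps^4)$ for matrices with $m$ potentially non-zero entries, and left the general problem open.

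We show that their speed-up does not extend to it, under the normalization used for scaling: $\norm A_1\le1$, $\norm d_1\le2$, and additive $\ell_1$-error $\eps$. For all $\eps$ below a fixed constant and non-zero entries of inverse-polynomial size, the quantum query complexity is $\widetilde\Theta(\min\{m,\,n^{3/2}/\sqrt\eps\})$. In particular, $\Omega(m)$ queries are necessary at constant error whenever $m\le n^{3/2}$.

More precisely, if $d$ can be routed through the support of $A$ by a flow of total mass at most $L\ge1$, then the complexity is $\widetilde\Theta(\min\{m,\,\sqrt{mnL/\eps},\,n^{3/2}/\sqrt\eps\})$. Our upper bounds count queries, not gates. The last of them has to address entries by their coordinates: an algorithm that sees only the row and column lists needs $\Omega(n^{7/4})$ queries for $m=n^2$ and constant error.
\end{abstract}

\section{Introduction}

\subsection{Matrix balancing with prescribed differences}

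For a non-negative $n\times n$ matrix $A$ and $x\in\R^n$, let $A(x)$ have entries $A_{ij}\exp(x_i-x_j)$. Write $\partial B=r(B)-c(B)$ for the row sums of a matrix $B$ minus its column sums. We study the equation
\begin{equation}\label{eq:main}
  \partial A(x)=d .
\end{equation}
If the support of $A$ is viewed as a directed graph, then \eqref{eq:main} asks for vertex potentials $x$ that make $A(x)$ a flow with net supplies $d$. The case $d=0$ is matrix balancing. Scaling a matrix $B$ to marginals $r,c$ is the case
\[
  A=\begin{pmatrix}0&B\\0&0\end{pmatrix},\qquad d=(r,-c).
\]
We keep the conventions of the scaling problem in \cite{source}. Thus $\norm A_1\le1$ and $\norm d_1\le2$, and the goal is $\norm{\partial A(x)-d}_1\le\eps$. Remark~\ref{rem:relative} explains why we do not divide the error by $\norm{A(x)}_1$.

Van Apeldoorn et al.\ raise this problem at the end of \cite[Section~6]{source}. They suggest that the potential arguments behind their quantum Sinkhorn and Osborne algorithms have analogs for \eqref{eq:main}, and they defer the analysis. The natural hope is an algorithm with $\Ot(\sqrt{mn})$ queries at constant error. We prove that no such algorithm exists, and we determine the true query complexity.

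The relevant parameter is how far the flow has to travel. A \emph{routing} of $d$ is a non-negative matrix $G$ that vanishes wherever $A$ does and satisfies $\partial G=d$. We let $L\ge1$ be an upper bound on the mass $\norm G_1$ of some routing. For scaling one can take $L=1$. In general $L=n$ suffices for every feasible instance, and mass $n-1$ can be necessary.

\subsection{Known algorithms and lower bounds}

Classical second-order methods for scaling and balancing were developed in \cite{ALOW,CMTV}. On the quantum side, \cite{source} solves both problems in time $\Ot(\sqrt{mn}/\eps^4)$ and proves that scaling with small constant error takes $\Omega(\sqrt{mn})$ queries. Gribling and Nieuwboer \cite{GN} gave a quantum box-constrained Newton method. Combined with the summing algorithm of \cite{AGN}, it scales entrywise-positive matrices in time $\Ot(n^{3/2}/\eps)$. The thesis \cite{Nie} develops this line of work further.

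The closest lower bound to ours is also in \cite{GN}: scaling to $\ell_2$-error $\widetilde\Theta(1/m)$ takes $\widetilde\Omega(m)$ queries. That bound needs an inverse-polynomial error. We know of no earlier quantum bounds for \eqref{eq:main} beyond those for its special cases. Table~\ref{tab} summarizes the situation.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Problem & Quantum bound & Reference\\
\hline
Scaling & time $\Ot(\sqrt{mn}/\eps^4)$ & \cite{source}\\
Scaling, positive matrices & time $\Ot(n^{3/2}/\eps)$ & \cite{GN,AGN}\\
Scaling, constant error & $\Omega(\sqrt{mn})$ queries & \cite{source}\\
Scaling, $\ell_2$-error $\widetilde\Theta(1/m)$ & $\widetilde\Omega(m)$ queries & \cite{GN}\\
\hline
Prescribed differences & $\widetilde\Theta(\min\{m,\sqrt{mnL/\eps},n^{3/2}/\sqrt\eps\})$ queries & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
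\quad with lists only & $\Omega(\min\{m,\sqrt{mnL/\eps},m^{1/2}n^{3/4}/\eps^{1/4}\})$ queries & Theorem~\ref{thm:lower}\\
\hline
\end{tabular}
\caption{Selected earlier bounds, and the bounds of this paper. The last two rows concern Problem~\ref{prb}, with $\eps$ below a fixed constant.}\label{tab}
\end{table}

\subsection{First contribution: a quantum algorithm for prescribed differences}

\begin{quote}
\textbf{Upper bound.} If $\norm A_1\le1$, $\norm d_1\le2$, and $d$ has a routing of mass at most $L$, then \eqref{eq:main} can be solved to $\ell_1$-error $\eps$ with $\Ot(\min\{m,\sqrt{mnL/\eps},n^{3/2}/\sqrt\eps\})$ quantum queries.
\end{quote}

The matrix $A(x)$ can have mass about $L$, so error $\eps$ amounts to relative precision $\eps/L$. This explains the middle term. The last term says that the cost stops growing with $L$. The reason is that, once the vertices are sorted by their potentials, the mass of a near-solution lies close to the diagonal, where it is cheap to search.

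This order is not known in advance. We therefore halve the optimality gap repeatedly, each time minimizing a randomly sparsified version of the convex potential. The current iterate tells us where most of the relevant entries are. A cutting-plane method then has to discover only $\Ot(n)$ more. A final local step turns a small gap into a small residual. The computation between queries involves centroids of log-concave distributions, and we make no claim about gate complexity.

Several ingredients come from earlier work. Blikstad et al.\ \cite{BBEMN} used cutting planes to obtain a query-optimal quantum algorithm for bipartite matching, and a version with log-concave measures is reported for the assignment problem in \cite{Sen}. The amortization of successive searches follows Lin and Lin \cite{LL}. We also use threshold sampling \cite{DLT}, online-to-batch conversion \cite{Lit}, variance reduction \cite{JZ}, and the penalty from Ekeland's principle \cite{Eke}. The estimate near the diagonal is a weighted relative of the bound on the size of acyclic flows in \cite{KL}.

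\subsection{Second contribution: a matching quantum lower bound}

\begin{quote}
\textbf{Lower bound.} For $\eps$ below a fixed constant, every quantum algorithm for the same problem makes $\Omega(\min\{m,\sqrt{mnL/\eps},n^{3/2}/\sqrt\eps\})$ queries. This holds even if the support of $A$ is a known acyclic graph and $d$ has one source and one sink.
\end{quote}

Taking $L=n$ and $\eps$ constant gives $\Omega(\min\{m,n^{3/2}\})$. At $m=n^{3/2}$ this is $\Omega(n^{3/2})$, whereas scaling and balancing can be solved with $\Ot(n^{5/4})$ queries.

The hard instances connect many small gadgets in series. Every stage carries the whole flow, but all stages share one error budget. So a typical gadget must be solved to high precision, and its solution then responds to a single hidden entry. The principle that precise scaling factors reveal row sums is taken from \cite{GN}. To reach the optimal exponents we use a gadget whose solution is stable in $\ell_1$-norm with no loss in the dimension, together with the adversary method \cite{Amb}.

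The algorithms of \cite{source} reach the entries of $A$ only through its row and column lists. For that kind of access we prove a stronger bound, which is $\Omega(n^{7/4})$ for $m=n^2$ and constant error.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the problem and the model. Section~\ref{sec:alg} analyzes the algorithm in terms of three subroutines, and Section~\ref{sec:sub} implements them. Section~\ref{sec:lower} proves the lower bounds and can be read directly after Section~\ref{sec:prelim}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and conventions}

Matrix norms are entrywise. A \emph{position} is a pair $e=(i,j)\in[n]^2$. For $x\in\R^n$ we put $x_e=x_i-x_j$, so that $A_e(x)=A_e\exp(x_e)$. We write $t_+=\max\{t,0\}$. For non-negative matrices $B,B'$ let
\[
  H(B,B')=\sum_e\bigl(\sqrt{B_e}-\sqrt{B'_e}\bigr)^2 .
\]
We assume $n\ge2$ and $n\le m\le n^2$. The notation $\Ot$ hides factors polylogarithmic in $n$, $1/\eps$ and $1/\mu$, with $\mu$ as below.

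\subsection{The problem}

\begin{prb}\label{prb}
Let $\eps,\mu\in(0,1]$ and $L\in[1,n]$. We are given $d\in\R^n$ with $\norm d_1\le2$, and oracle access to a non-negative $n\times n$ matrix $A$ with $\norm A_1\le1$ whose non-zero entries are at least $\mu$. It is promised that $d$ has a routing $G$ with $\norm G_1\le L$. Find $x\in\R^n$ with $\norm{\partial A(x)-d}_1\le\eps$.
\end{prb}

Diagonal entries do not affect $\partial A(x)$, so we treat them as zero. For $L=n$ the promise is just feasibility. Indeed, the vectors that have a routing form a closed cone, so $d$ has a routing whenever \eqref{eq:main} can be solved to every precision. After cycles are removed, a routing consists of paths of total weight $\norm d_1/2\le1$, and so has mass less than $n$.

\begin{rem}\label{rem:relative}
For balancing, it is common to divide the error by $\norm{A(x)}_1$. When distances in the support are long, this measure forgets $d$. Suppose that the directed distance from $u$ to $v$ is $k<\infty$. For any $\tau>1$, some $A(x)$ sends $\tau$ units from $u$ to $v$ up to $\ell_1$-error $1$ (apply Theorem~\ref{thm:upper} to $A/\tau$). At least $\tau-1$ units leave each ball around $u$ of radius less than $k$, and no edge leaves two such balls. Hence $\norm{A(x)}_1\ge k(\tau-1)$, while $\norm{\partial A(x)-d}_1\le2\tau+3$. For large $\tau$, this one vector $x$ has relative error at most about $2/k$ for \emph{every} $d$ with $\norm d_1\le2$.
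\end{rem}

\subsection{Input model and computational model}

The \emph{sparse model} is that of \cite{source}. At most $m$ positions are \emph{listed}, including all positions of non-zero entries. Each row and each column has a list of its listed positions, in arbitrary order and of known length. One query returns either the position in a given slot of a given list, or the value $A_e$ at a given position $e\in[n]^2$. We call the latter an \emph{entry query}.

In the weaker \emph{list model}, a query names a slot and returns the position stored there together with its value. There are no other queries.

In both models queries can be made in superposition, all other computation is free, and algorithms must succeed with probability at least $2/3$.

\subsection{Tools}

The following quantum routines act on a list of length $N$. Their failure probability can be made inverse-polynomial at a logarithmic cost.
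\begin{itemize}
\item[(Q1)] All marked items can be found with $\Ot(\sqrt{N(k+1)})$ queries, where $k$ is their unknown number \cite{BBHT}.
\item[(Q2)] The first marked item can be found with $\Ot(\sqrt p)$ queries, where $p$ is its index, or $p=N$ if there is none (see \cite{LL}).
\item[(Q3)] A sum of $N$ numbers in $[0,1]$ can be estimated to relative error $\delta$ with $\Ot(\sqrt{N/\delta})$ queries \cite{AGN}. By computing a constant-factor estimate first, one can thus estimate a sum $\sigma$ of bounded non-negative numbers to additive error $\theta$ with $\Ot(\sqrt{N(1+\sigma/\theta)})$ queries.
\end{itemize}

We use Bernstein's inequality in the form of \cite[Theorem~2.10]{BLM}. Let $X_e$ be independent with $\sum_e\E X_e^2\le v$ and $\sum_e\E|X_e|^q\le\frac{q!}2vb^{q-2}$ for all integers $q\ge3$. Then
\begin{equation}\label{eq:bern}
  \Pr\Bigl[\,\bigl|\textstyle\sum_e(X_e-\E X_e)\bigr|>\sqrt{2v\kappa}+b\kappa\Bigr]\le2\exp(-\kappa).
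\end{equation}

Finally, let $\pi$ be a log-concave probability density on $\R^n$ with centroid $z$.
\begin{itemize}
\item[(C1)] Every half-space containing $z$ has probability at least $\exp(-1)$ \cite{LV}.
\item[(C2)] $\pi(z)\ge\exp(-n)\sup\pi$ \cite{Fra}.
\end{itemize}

\section{A quantum algorithm for prescribed differences}\label{sec:alg}

\begin{thm}\label{thm:upper}
In the sparse model, Problem~\ref{prb} can be solved with
\[
  \Ot\bigl(\min\{m,\ \sqrt{mnL/\eps},\ n^{3/2}/\sqrt\eps\}\bigr)
\]
quantum queries. The first two bounds also hold in the list model.
\end{thm}

\subsection{Potential argument}

As proposed in \cite{source}, we use the convex potential
\[
  f(x)=\norm{A(x)}_1-\langle d,x\rangle,\qquad \nabla f(x)=\partial A(x)-d .
\]
Expanding the square gives
\begin{equation}\label{eq:mid}
  H(A(x),A(y))=f(x)+f(y)-2f\bigl(\tfrac{x+y}2\bigr).
\end{equation}
For scaling, $f(0)-\inf f\le\ln(1/\mu)$ \cite{source}. This fails in general. For a directed path with entries $1/n$ and one unit sent from end to end, the gap is about $n\ln n$. We therefore set
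\[
  \Delta_0=1+L\ln(2L/\mu),\qquad R=34\Delta_0/\eps,\qquad K=[-R,R]^n .
\]
Let $\xs$ minimize $f$ over $K$, and let $\fs=f(\xs)$. Throughout, $\Delta$ lies in $[\eps/34,\Delta_0]$, so that $\Delta_0\le R\Delta$. We call $y$ \emph{$\Delta$-good} if $y\in K$ and $f(y)\le\fs+\Delta$.

\begin{lem}\label{lem:pot}
The vector $0$ is $\Delta_0$-good, and $H(A(x),A(\xs))\le f(x)-\fs$ for all $x\in K$. If $y$ is $\Delta$-good, then:
\begin{itemize}
\item[(a)] $\norm{A(y)}_1\le4\Delta_0$.
\item[(b)] $f(y+u)\ge f(y)-2\Delta$ whenever $\norm u_\infty\le1$.
\item[(c)] The set $N_y=\{e:A_e(\xs)>4^{1000}A_e(y)\}$ satisfies $\sum_{e\in N_y}A_e(\xs)\le\Delta/500$.
\end{itemize}
\end{lem}

\begin{proof}
Let $G$ be the promised routing and let $\sigma=\norm{A(x)}_1$. On the support of $A$ we have $x_e\le\ln(\sigma/\mu)$. Hence
\[
  \langle d,x\rangle=\sum_eG_ex_e\le L\,(\ln(\sigma/\mu))_+\le\sigma/2+L\ln(2L/\mu).
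\]
So $f(x)\ge\frac12\norm{A(x)}_1+1-\Delta_0$ for all $x$. Since $\fs\le f(0)\le1$, this proves the first claim and (a). The second claim follows from \eqref{eq:mid}, because $K$ is convex.

For (b), the point $\frac R{R+1}(y+u)$ lies in $K$. Convexity gives $(R+1)\fs\le Rf(y+u)+f(0)$, and so $f(y+u)\ge\fs-\Delta_0/R\ge f(y)-2\Delta$.

For (c), let $\alpha=1/1000$. Then
\[
  \sum_e\bigl[(1-\alpha)A_e(\xs)+\alpha A_e(y)-A_e(\xs)^{1-\alpha}A_e(y)^\alpha\bigr]
  =(1-\alpha)\fs+\alpha f(y)-f\bigl((1-\alpha)\xs+\alpha y\bigr),
\]
and the right-hand side is at most $\alpha\Delta$. Every summand is non-negative. A summand with $e\in N_y$ is at least $(1-\alpha-\frac14)A_e(\xs)\ge\frac12A_e(\xs)$.
\end{proof}

The next lemma is the source of the bound that does not depend on $L$.

\begin{lem}[Mass lies near the diagonal]\label{lem:band}
Let $y$ be $\Delta$-good, and number the vertices so that $y_1\ge\dots\ge y_n$. Then $\sum_{i,j}|i-j|\,A_{ij}(y)\le6n(1+\Delta)$.
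\end{lem}

\begin{proof}
Fix a prefix $P=\{1,\dots,k\}$. Let $a$ and $b$ be the masses of $A(y)$ leaving and entering $P$. A position entering $P$ has $y_e\le0$, so $b\le\norm A_1\le1$. The entries of $d$ sum to zero, so $\sum_{i\in P}d_i\le1$. Lemma~\ref{lem:pot}(b), with $u$ equal to minus the indicator vector of $P$, gives
\[
  -(1-\exp(-1))\,a+(\exp(1)-1)\,b+1\ge-2\Delta .
\]
Hence $a+b\le6(1+\Delta)$. Now sum over $k$, noting that $(i,j)$ crosses exactly $|i-j|$ prefixes.
\end{proof}

\subsection{A sparsified potential}

Put $\eta=(nR)^{-3}$ and $\kappa=40n\ln(nR)$. Both $K$ and $[-1,1]^n$ have $\eta$-nets in the $\ell_\infty$-norm with at most $\exp(\kappa/8)$ points. For the current value of $\Delta$, let
\[
  \theta=\frac{\Delta}{1000\kappa}.
\]
Draw independent uniform $U_e\in(0,1]$, one for each position. For $z\ge0$ define
\[
  \rho_e(z)=\begin{cases}\max\{z,\theta\}&\text{if }z\ge\theta U_e,\\0&\text{otherwise,}\end{cases}
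  \qquad\qquad
  \varphi_e(z)=\int_0^z\rho_e(t)\,\frac{dt}t .
\]
Then $\E\rho_e(z)=\E\varphi_e(z)=z$ and $|\rho_e(z)-z|\le\theta$. As a function of $\ln z$, the function $\varphi_e$ is convex and non-decreasing. It vanishes for $z\le\theta U_e$. So
\[
  \ft(x)=\sum_e\varphi_e(A_e(x))-\langle d,x\rangle
\]
is convex and has mean $f(x)$. The set of entries that contribute to $\ft(x)$ changes with $x$, which lets one sample serve all of $K$.

\begin{lem}\label{lem:conc}
Let $B,B'$ be fixed non-negative matrices, and let a bar denote the entrywise minimum with $\theta$. With probability at least $1-2\exp(-\kappa)$,
\[
  \Bigl|\sum_e\bigl(\varphi_e(B_e)-B_e\bigr)-\sum_e\bigl(\varphi_e(B'_e)-B'_e\bigr)\Bigr|\le\tfrac12H(\bar B,\bar B')+5\theta\kappa .
\]
\end{lem}

\begin{proof}
We have $\varphi_e(z)=(z-\theta)_++\theta\,(\ln(\bar z/(\theta U_e)))_+$. Let $X_e$ be the second term at $z=B_e$ minus the second term at $z=B'_e$. We have to bound $|\sum_e(X_e-\E X_e)|$.

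Fix $e$. If $\bar B_e=\bar B'_e$ then $X_e=0$, so by symmetry assume $\bar B_e>\bar B'_e$. Put $a=\ln(\bar B_e/\bar B'_e)\in(0,\infty]$. Then $0\le X_e\le\theta a$, and $\Pr[X_e>\theta t]=(\bar B_e/\theta)\exp(-t)$ for $0\le t<a$. Therefore
\[
  \E|X_e|^q=q\,\theta^{q-1}\bar B_e\int_0^at^{q-1}\exp(-t)\,dt .
\]
Integration by parts shows $\E|X_e|^q\le q\theta\,\E|X_e|^{q-1}$. Using $t\le2(\exp(t/2)-1)$ in the integral gives
\[
  \E X_e^2\le4\theta\bar B_e\bigl(1-\exp(-a/2)\bigr)^2=4\theta\Bigl(\sqrt{\bar B_e}-\sqrt{\bar B'_e}\Bigr)^2 .
\]
So \eqref{eq:bern} applies with $b=\theta$ and $v=4\theta H$, where $H=H(\bar B,\bar B')$. Finally, $\sqrt{8\theta H\kappa}\le H/2+4\theta\kappa$.
\end{proof}

For a $\Delta$-good $y$, let
\[
  S_0=\{e:\ 9\cdot4^{1000}A_e(y)\ge\theta U_e\}.
\]
These are the entries that $y$ predicts to be relevant.

\begin{lem}\label{lem:event}
Let $y$ be $\Delta$-good and independent of the $U_e$. With probability at least $1-(nR)^{-2}$,
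\begin{align}
  \bigl|\ft(x)-\ft(\xs)-(f(x)-\fs)\bigr|&\le\tfrac12(f(x)-\fs)+\Delta/20\qquad\text{for all }x\in K,\label{eq:unif}\\
  \sum_{e\notin S_0}\varphi_e\bigl(9A_e(\xs)\bigr)&\le\Delta/20 .\label{eq:rest}
\end{align}
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:conc} to $B=A(x)$ and $B'=A(\xs)$ for every $x$ in an $\eta$-net of $K$. Both sides of its inequality are $2n^2\theta$-Lipschitz in $x$ for the $\ell_\infty$-norm. So it extends to all $x\in K$ with an extra error of at most $\theta$. Since $H(\bar B,\bar B')\le H(B,B')\le f(x)-\fs$, we obtain \eqref{eq:unif}.

A non-zero term of \eqref{eq:rest} has $9A_e(\xs)>\theta U_e>9\cdot4^{1000}A_e(y)$, so $e\in N_y$. Apply Lemma~\ref{lem:conc} with $B'=0$ and with $B$ equal to $9A(\xs)$ on $N_y$ and zero elsewhere. By Lemma~\ref{lem:pot}(c), the sum is at most $\frac32\cdot\frac{9\Delta}{500}+5\theta\kappa\le\Delta/20$. A union bound over all these applications finishes the proof.
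\end{proof}

\subsection{From a small gap to a small residual}

Because $A(y)$ may have large mass, a small gap does not make $\nabla f(y)$ equally small. One local correction achieves this. Given an estimate $g$ of $\nabla f(y)$, define
\[
  \Psi(u)=\langle g,u\rangle+\sum_e\rho_e(A_e(y))\,\bigl(\exp(u_e)-1-u_e\bigr).
\]
Only positions in $S_0$ contribute to this sum.

\begin{lem}\label{lem:final}
Let $y$ be $\Delta$-good and independent of the $U_e$. With probability at least $1-(nR)^{-2}$ the following holds. If $\norm{g-\nabla f(y)}_1\le\Delta$ and $u$ minimizes $\Psi(u)+7\Delta\norm u_\infty$ over $[-1,1]^n$, then $\norm{\nabla f(y+u)}_1\le17\Delta$.
\end{lem}

\begin{proof}
Write $B=A(y)$ and $W(u)=\sum_eB_eu_e^2$. For $u\in[-1,1]^n$ and $s\in\{\pm1\}^n$, consider
\[
  X_e=(\rho_e(B_e)-B_e)\,(\exp(u_e)-1)\,s_e .
\]
These variables are independent, centered, and bounded by $13\theta$. We have $\operatorname{Var}\rho_e(B_e)\le\theta B_e$, and $|\exp(t)-1|\le3.2|t|$ for $|t|\le2$. Hence $\sum_e\E X_e^2\le41\theta W(u)$. By \eqref{eq:bern}, except with probability $2\exp(-\kappa)$,
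\[
  \Bigl|\sum_eX_e\Bigr|\le\sqrt{82\theta\kappa W(u)}+13\theta\kappa\le W(u)/20+\Delta/2 .
\]
Take a union bound over all $s$ and all $u$ in an $\eta$-net. The sum is $30n^2\theta$-Lipschitz in $u$, and $W$ is $32\Delta_0$-Lipschitz, so passing from the net to the cube costs less than $\Delta/2$. Adding the error of $g$, we get
\begin{equation}\label{eq:grad}
  \norm{\nabla\Psi(u)-\nabla f(y+u)}_1\le W(u)/20+2\Delta\qquad\text{for all }u\in[-1,1]^n .
\end{equation}

For $|t|\le2$ we have $(\exp(t/2)-1)^2\ge t^2/11$. So \eqref{eq:mid} and Lemma~\ref{lem:pot}(b) give
\[
  f(y+u)-f(y)=H(A(y+u),B)+2\bigl(f(y+u/2)-f(y)\bigr)\ge W(u)/11-4\Delta .
\]
Integrating \eqref{eq:grad} along the segment from $0$ to $u$ now yields $\Psi(u)\ge W(u)/25-6\Delta$.

The penalized objective vanishes at $0$. Its minimizer therefore satisfies $W(u)/25+7\Delta\norm u_\infty\le6\Delta$. Thus $W(u)\le150\Delta$, and $u$ lies in the interior of the cube. Optimality at an interior point gives $\norm{\nabla\Psi(u)}_1\le7\Delta$, and \eqref{eq:grad} completes the proof.
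\end{proof}

\subsection{Query complexity}

The algorithm uses three subroutines. Each takes a $\Delta$-good vector $y$.
\begin{itemize}
\item \texttt{Sample} returns $S_0$ and the entries of $A$ on $S_0$.
\item \texttt{Gradient} returns $g$ with $\norm{g-\nabla f(y)}_1\le\Delta$.
\item \texttt{Minimize} also takes the output of \texttt{Sample}, and assumes \eqref{eq:unif} and \eqref{eq:rest}. It returns $x\in K$ with $\ft(x)\le\ft(\xs)+\Delta/10$.
\end{itemize}
We prove the following in Section~\ref{sec:sub}.

\begin{prp}\label{prp:sub}
Each subroutine can be implemented with failure probability at most $(nR)^{-2}$ using an expected $\Ot(\sqrt{mnL/\eps})$ queries in the list model. Each can also be implemented with that failure probability using an expected $\Ot(n^{3/2}/\sqrt\eps)$ entry queries.
\end{prp}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm is as follows.
\begin{enumerate}
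\item Set $y=0$ and $\Delta=\Delta_0$.
\item While $\Delta>\eps/17$: draw fresh $U_e$, run \texttt{Sample}, replace $y$ by the output of \texttt{Minimize}, and halve $\Delta$.
\item Draw fresh $U_e$, run \texttt{Sample} and \texttt{Gradient}, compute $u$ as in Lemma~\ref{lem:final}, and return $y+u$.
\end{enumerate}
Suppose that no subroutine fails and that the events of Lemmas~\ref{lem:event} and~\ref{lem:final} occur. By \eqref{eq:unif}, the output $x$ of \texttt{Minimize} satisfies $\frac12(f(x)-\fs)\le\Delta/10+\Delta/20$, so it is $(\Delta/2)$-good. Thus $y$ stays $\Delta$-good, and the returned vector has residual at most $17\Delta\le\eps$.

There are at most $1+\log_2R$ rounds, and $R\ge34$. So the total failure probability is below $1/6$. We stop the algorithm once it exceeds six times the bound on its expected cost up to the first failure. By Markov's inequality this adds at most $1/6$ to the error. This proves the second and third bounds. In particular a solution exists, so reading all listed entries gives the first bound.
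\end{proof}

\section{Quantum implementations of the subroutines}\label{sec:sub}

This section proves Proposition~\ref{prp:sub}. Note that $R=\Ot(L/\eps)$, $\kappa=\Ot(n)$ and $1/\theta=\Ot(n/\Delta)$.

\subsection{Implementing \texttt{Sample} and \texttt{Gradient}}

We cover the support of $A$ by disjoint classes of positions. For a class $E$, let $\sigma(E)=\sum_{e\in E}A_e(y)$ and
\[
  Q(E)=\sqrt{|E|\,\bigl(n+\sigma(E)/\theta\bigr)} .
\]
In the list model there is one class, the listed positions. By Lemma~\ref{lem:pot}(a), it has $Q(E)=\Ot(\sqrt{mnR})$.

With entry queries, we sort the vertices by $y$ and use the at most $1+\log_2n$ bands
\[
  E_a=\{(i,j):2^a\le|i-j|<2^{a+1}\}.
\]
We have $|E_a|\le\min\{2^{a+1}n,n^2\}$, and Lemma~\ref{lem:band} gives $\sigma(E_a)\le6n(1+\Delta)/2^a$. Hence
\[
  Q(E_a)^2\le n^3+12n^2(1+\Delta)/\theta=\Ot(n^3/\eps).
\]

It remains to handle one class with $\Ot(Q(E))$ queries. The expected size of $S_0\cap E$ is $O(\sigma(E)/\theta)$, so (Q1) and Jensen's inequality give this bound for \texttt{Sample}. For \texttt{Gradient}, use (Q3) to estimate each row sum and each column sum of $A(y)$ within $E$ to additive error $\theta$. By Cauchy--Schwarz, this costs $\Ot(Q(E))$ queries. The total error over all classes is at most $2n(1+\log_2n)\theta\le\Delta$.

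\subsection{Cutting planes for \texttt{Minimize}}

After \texttt{Sample}, we know the convex function
\[
  f_0(x)=\sum_{e\in S_0}\varphi_e(A_e(x))-\langle d,x\rangle .
\]
It satisfies $f_0\le\ft$ and $f_0(y)=\ft(y)$. We maintain a set $S$ of discovered positions outside $S_0$, initially empty, and the known convex function
\[
  \Phi_S(x)=\max\{f_0(x),\,f_0(y)-2\Delta\}+\sum_{e\in S}\varphi_e\bigl(9A_e(x)\bigr).
\]
Let $z_S$ be the centroid of the density on $K$ proportional to $\exp(-\Phi_S/\theta)$. A position $e$ is \emph{violated} if $e\notin S_0\cup S$ and $3A_e(z_S)\ge\theta U_e$. Both implementations enlarge $S$ only by adding one violated position at a time.

\begin{lem}\label{lem:cut}
Assume \eqref{eq:unif} and \eqref{eq:rest}. Then $\Phi_S(z_S)\le\ft(\xs)+\Delta/10$ at all times, and at most $O(\kappa)$ positions are added.
\end{lem}

\begin{proof}
By \eqref{eq:unif}, $-\Delta/20\le\ft(y)-\ft(\xs)\le2\Delta$. Together with \eqref{eq:rest}, this gives for every $S$
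\begin{equation}\label{eq:range}
  \Phi_S(\xs)\le\ft(\xs)+\Delta/20,\qquad \min_K\Phi_S\ge\ft(\xs)-3\Delta .
\end{equation}
By (C2), $\Phi_S(z_S)\le\Phi_S(\xs)+n\theta$. This proves the first claim.

Let $I_S=\int_K\exp(-\Phi_S/\theta)$. Suppose that a violated position $e$ is added. On the half-space $\{x:x_e\ge(z_S)_e\}$ we have $9A_e(x)\ge3\theta U_e$, and so $\varphi_e(9A_e(x))\ge\theta\ln3$. By (C1), the integral is multiplied by at most $1-\frac23\exp(-1)<0.8$.

On the other hand, $I_S$ cannot become too small. Within $\ell_\infty$-distance $1/2$ of $\xs$, the function $\Phi_S$ is Lipschitz with constant
\[
  2+2\sum_e\bigl(25A_e(\xs)+\theta\bigr)\le(202R+n^2)\Delta\le\Delta/\eta .
\]
So $\Phi_S\le\Phi_S(\xs)+\Delta$ within distance $\eta$ of $\xs$. These points make up at least a fraction $(\eta/2R)^n\ge\exp(-\kappa)$ of $K$. With \eqref{eq:range}, we get $I_\emptyset/I_S\le\exp(\kappa+5\Delta/\theta)=\exp(O(\kappa))$. The second claim follows.
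\end{proof}

A separate Grover search for each violated position would be too expensive. We amortize the searches in two different ways.

\subsection{\texttt{Minimize} with entry queries}

For each position keep an upper bound $a_e\ge A_e$, initially $1$. In each round, let $\tau_e=\theta U_e\exp(-(z_S)_e)$. A position $e\notin S_0\cup S$ is then violated exactly when $3A_e\ge\tau_e$. Call it a \emph{candidate} if $a_e\ge\max\{\mu,\tau_e\}$. The candidates are known without any queries.

Use (Q2) to find the first violated candidate. Every candidate that the search passes over has $A_e<\tau_e/3\le a_e/3$, and we divide its bound $a_e$ by $3$. If a violated candidate is found, add it to $S$ and start a new round. Otherwise return $z_S$.

At termination, every $e\notin S_0\cup S$ has $A_e<\tau_e$. Here we use that $a_e<\mu$ forces $A_e=0$. These positions do not contribute to $\ft(z_S)$. Hence $\ft(z_S)\le\Phi_S(z_S)$, and Lemma~\ref{lem:cut} gives the guarantee.

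Each position is passed over at most $1+\log_3(1/\mu)$ times. So there are $O(\kappa)$ searches of total length $\Ot(n^2)$. By Cauchy--Schwarz they cost $\Ot(\sqrt{\kappa n^2})=\Ot(n^{3/2})$ queries.

\subsection{\texttt{Minimize} in the list model}

Here we do not know which position a slot holds, so we cannot keep track of candidates. Instead we inspect random slots and average the iterates. Let $J=\lceil5m\ln(nR)\rceil$ and $T=\lceil4RJ\rceil$. At step $t=1,\dots,T$, let $S_t$ be the current set $S$ and let $x^{(t)}=z_{S_t}$. Inspect a uniformly random slot of the row lists, and add its position to $S$ if it is violated. Finally return
\[
  \bar x=\frac1T\sum_{t=1}^Tx^{(t)} .
\]
To run this process, draw all the slots in advance and use (Q2) to jump to the next step at which $S$ changes. There are $O(\kappa)$ searches of total length at most $T$. They cost $\Ot(\sqrt{\kappa T})=\Ot(\sqrt{mnR})$ queries.

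Whenever a position is violated, it is inspected with probability at least $1/m$, and after that it is never violated again. So, except with probability $n^2(1-1/m)^J\le(nR)^{-3}$, every position is violated in at most $J$ steps. Assume this.

Fix $e\notin S_0$ with $A_e>0$. Let $b_t=A_e(y)$ if $e$ is violated at step $t$, and let $b_t=A_e(x^{(t)})$ otherwise. Since $|x^{(t)}_e-y_e|\le4R$,
\[
  \ln A_e(\bar x)\le\frac{4RJ}T+\frac1T\sum_t\ln b_t\le\frac1T\sum_t\ln(3b_t).
\]
If $e\notin S_t$, then $3b_t<\theta U_e$. This follows from the definition of $S_0$ when $e$ is violated, and from the definition of a violation when it is not. As $\varphi_e$ is non-decreasing and convex in the logarithm of its argument,
\[
  \varphi_e(A_e(\bar x))\le\frac1T\sum_t\varphi_e(3b_t)\le\frac1T\sum_{t:\,e\in S_t}\varphi_e\bigl(9A_e(x^{(t)})\bigr).
\]
Summing over $e$ and using the convexity of $f_0$ gives $\ft(\bar x)\le\frac1T\sum_t\Phi_{S_t}(x^{(t)})$. By Lemma~\ref{lem:cut}, this is at most $\ft(\xs)+\Delta/10$. This completes the proof of Proposition~\ref{prp:sub}.

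\section{A quantum query lower bound for prescribed differences}\label{sec:lower}

\begin{thm}\label{thm:lower}
There is a constant $\eps_0>0$ such that the following holds for all sufficiently large $n$, all $m\in[n,n^2]$, all $L\in[1,n]$ and all $\eps\le\eps_0$. Consider Problem~\ref{prb} with $\mu=1/n^2$.
\begin{itemize}
\item[(a)] In the sparse model, it requires $\Omega(\min\{m,\sqrt{mnL/\eps},\,n^{3/2}/\sqrt\eps\})$ quantum queries.
\item[(b)] In the list model, it requires $\Omega(\min\{m,\sqrt{mnL/\eps},\,m^{1/2}n^{3/4}/\eps^{1/4}\})$ quantum queries.
\end{itemize}
In both cases the hard instances have the same acyclic support throughout, and $d$ has two non-zero entries.
\end{thm}

\subsection{A stable gadget}

Let $s\ge k\ge300$ be integers. A \emph{gadget} is an $s\times s$ matrix
\[
  M_{ij}=\frac1s+\frac{\xi_{ij}}k,\qquad \xi_{ij}\in\{0,1\},
\]
where each row of $\xi$ has at most $k$ ones. We call these ones \emph{marks}. For positive vectors $p,q\in\R^s$, define the residuals
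\[
  \alpha_i=\sum_j\frac{M_{ij}}{p_iq_j}-p_i,\qquad\qquad \beta_j=q_j-\sum_i\frac{M_{ij}}{p_iq_j}.
\]
The function $\sum_ip_i+\sum_jq_j+\sum_{i,j}M_{ij}/(p_iq_j)$ is strictly convex and coercive in $(\ln p,\ln q)$. Its minimizer is the unique pair $(p^*,q^*)$ for which all residuals vanish.

\begin{lem}\label{lem:gadget}
Every gadget has the following properties.
\begin{itemize}
\item[(a)] For all positive $p,q$, we have $\norm{p-p^*}_1+\norm{q-q^*}_1\le\norm\alpha_1+\norm\beta_1$.
\item[(b)] For all $i,j$, we have $3/4\le p^*_i\le8/5$ and $q^*_j\ge3/4$.
\item[(c)] Suppose that adding a mark at $(i,j)$ produces a gadget with at most $59k$ marks in column $j$. Then this increases $p^*_i$ by at least $1/(60k)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) We use the usual sign argument for $\ell_1$-contraction. Let $\sigma_i$ be the sign of $p^*_i-p_i$, and let $\tau_j$ be the sign of $q_j-q^*_j$. Subtracting the vanishing residuals of $(p^*,q^*)$ gives
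\[
  \langle\sigma,\alpha\rangle+\langle\tau,\beta\rangle
  =\norm{p-p^*}_1+\norm{q-q^*}_1+\sum_{i,j}M_{ij}\Bigl(\frac1{p_iq_j}-\frac1{p^*_iq^*_j}\Bigr)(\sigma_i-\tau_j).
\]
If $\sigma_i>\tau_j$, then $p_i\le p^*_i$ and $q_j\le q^*_j$. If $\sigma_i<\tau_j$, both inequalities are reversed. So every term of the last sum is non-negative.

(b) For the rest of the proof we drop the stars. The exact solution satisfies
\begin{equation}\label{eq:fix}
  p_i^2=\sum_jM_{ij}/q_j,\qquad\qquad q_j^2=\sum_iM_{ij}/p_i .
\end{equation}
Summing all residuals shows that $p$ and $q$ have the same average $\lambda$. Since $M_{ij}\ge1/s$, Jensen's inequality gives $p_i^2,q_j^2\ge1/\lambda$. The row sums of $M$ are at most $2$, so $p_i^2\le2\sqrt\lambda$. Hence $\lambda^2\le2\sqrt\lambda$, that is, $\lambda\le2^{2/3}$. It follows that $p_i\le2^{2/3}$ and $p_i,q_j\ge2^{-1/3}$.

(c) Let $(p',q')$ be the exact solution for the new gadget. In that gadget the old solution has two non-zero residuals, each of size $1/(kp_iq_j)\le2/k$. So (a) gives $\norm{q'-q}_1\le4/k$. By \eqref{eq:fix} and (b), $(q'_j)^2\le\frac43\cdot60$, so $q'_j\le9$. All entries of $M$ are at most $2/k$. Therefore
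\[
  (p'_i)^2-p_i^2=\frac1{kq'_j}+\sum_{l}M_{il}\Bigl(\frac1{q'_l}-\frac1{q_l}\Bigr)
  \ge\frac1{9k}-\frac2k\cdot\frac{16}9\cdot\frac4k\ge\frac{0.06}k .
\]
Dividing by $p'_i+p_i\le16/5$ proves the claim.
\end{proof}

\subsection{Gadgets in series}

Let $\ell\ge1$ be an integer and let $w$ be a multiple of $s$. The instance has \emph{hubs} $v_0,\dots,v_\ell$ and $\ell$ \emph{stages}. Stage $a$ consists of $w/s$ gadgets, each with its own $s$ left vertices and $s$ right vertices. Let $\omega=1/(4\ell w)$. For a left vertex $i$ and a right vertex $j$ of a gadget $M$ in stage $a$, set
\[
  A_{v_{a-1},i}=\omega,\qquad A_{ij}=\omega M_{ij},\qquad A_{j,v_a}=\omega .
\]
All other entries are zero. Let $d$ be $1/3$ at $v_0$, let it be $-1/3$ at $v_\ell$, and let it vanish elsewhere. Then $\norm A_1\le1$. Any path from $v_0$ to $v_\ell$ has $3\ell$ edges and gives a routing of mass $\ell$.

\begin{lem}\label{lem:series}
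Let $\eps\le1/30$. From any $x$ with $\norm{\partial A(x)-d}_1\le\eps$ one can compute, without queries, numbers $p_i$ for all left vertices such that the average of $|p_i-p^*_i|$ is at most $6\eps/\ell$.
\end{lem}

\begin{proof}
In stage $a$, put
\[
  \Gamma=\exp\bigl((x_{v_{a-1}}-x_{v_a})/3\bigr),\qquad p_i=\exp(x_{v_{a-1}}-x_i)/\Gamma,\qquad q_j=\exp(x_j-x_{v_a})/\Gamma ,
\]
and let $\gamma=\omega\Gamma$. The three kinds of entries of $A(x)$ in this stage are $\gamma p_i$, $\gamma M_{ij}/(p_iq_j)$ and $\gamma q_j$. So the coordinates of $\partial A(x)$ on the stage are $\gamma\alpha_i$ and $\gamma\beta_j$. Let $\eps_a$ be their $\ell_1$-norm, so that $\sum_a\eps_a\le\eps$. By Lemma~\ref{lem:gadget}(a),
\[
  \gamma\sum_i|p_i-p^*_i|\le\eps_a ,
\]
where the sum is over the $w$ left vertices of the stage.

Next, sum $\partial A(x)$ over $v_{a-1}$ and all earlier vertices. This shows that the flow $\gamma\sum_ip_i$ out of $v_{a-1}$ is at least $1/3-\eps$. By Lemma~\ref{lem:gadget}(b), it is at most $\frac85\gamma w+\eps$. Hence $\gamma\ge1/(6w)$, and $\sum_i|p_i-p^*_i|\le6w\eps_a$. Sum over the stages and divide by $\ell w$.
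\end{proof}

\subsection{Hiding the marks}

We need an averaged form of the adversary method of \cite{Amb}. Let the input $Z$ consist of $N$ independent \emph{components}, such that the answer to each query depends on at most one fixed component. Each component comes with a random \emph{move} $\zeta\to\zeta'$ for which $(\zeta,\zeta')$ and $(\zeta',\zeta)$ have the same law.

For a query $\nu$ to a component, call a state $\zeta$ \emph{quiet} if a move from $\zeta$ changes the answer to $\nu$ with probability at most $1/h$. We say that the input is \emph{$h$-hidden} if, whenever a move changes the answer to a query, at least one of its two states is quiet for that query.

\begin{lem}\label{lem:adv}
Let $Z$ be $h$-hidden, and obtain $Z'$ by moving a uniformly random component. The final states of any $T$-query quantum algorithm satisfy $\E\norm{\psi_Z-\psi_{Z'}}^2\le8T/(N\sqrt h)$.
\end{lem}

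\begin{proof}
Just before a given query, let $a_{Z,\nu}$ be the norm of the part of the state that asks $\nu$, so that $\sum_\nu a_{Z,\nu}^2\le1$. The query changes the inner product of the two states by at most $2\sum_\nu a_{Z,\nu}a_{Z',\nu}$, where the sum is over those $\nu$ whose answers differ.

Let $\chi_\nu$ indicate that the answers differ and that the component is quiet for $\nu$ in $Z$. By symmetry and Cauchy--Schwarz, the expected change is at most
\[
  4\,\E\sum_\nu\chi_\nu a_{Z,\nu}a_{Z',\nu}
  \le4\Bigl(\E\sum_\nu\chi_\nu a_{Z,\nu}^2\Bigr)^{1/2}\Bigl(\E\sum_\nu\chi_\nu a_{Z',\nu}^2\Bigr)^{1/2}
  \le\frac4{N\sqrt h}.
\]
The last step uses $\E[\chi_\nu\mid Z]\le1/(Nh)$ and $\E[\chi_\nu\mid Z']\le1/N$. The inner product starts at $1$, and the claim follows.
\end{proof}

We use one input distribution for each model. Both have $N=\ell wk$ components.

\paragraph{Sparse model.}
Let $s=kh$. The lists contain exactly the support of $A$, in a fixed order. Split each row of each gadget into $k$ groups of $h$ positions. Each group is a component. It is unmarked with probability $1/2$, and otherwise it has one mark at a uniformly random position. A move removes the mark if there is one, and otherwise adds a uniformly random mark. The unmarked state is quiet for every query, so the input is $h$-hidden.

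\paragraph{List model.}
Let $s=k$, and add $kh$ dummy vertices. List all positions from left vertices to dummies and from dummies to right vertices, with value zero. Split the row list of each left vertex into $k$ segments, each holding one gadget position and $h$ of these zero positions. Do the same for the column list of each right vertex. All other lists are in a fixed order.

Each gadget position $(i,j)$ is a component. Its state consists of a uniform bit $\xi_{ij}$ and uniformly random orderings of the two segments containing $(i,j)$. A move flips the bit and, in each of the two segments, swaps $(i,j)$ with a uniformly random other slot. A state is quiet for every slot that does not hold $(i,j)$. No slot holds $(i,j)$ both before and after a move, so the input is $h$-hidden.

\begin{prp}\label{prp:lower}
Let $\eps\le1/30$ and $300\le k\le\ell/(7200\eps)$. In either model, an algorithm that solves all the above instances to error $\eps$ makes $\Omega(\ell wk\sqrt h)$ queries.
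\end{prp}

\begin{proof}
The inputs $Z$ and $Z'$ differ in one mark, say at $(i,j)$. The left vertex $i$ is uniform and independent of $Z$. By symmetry it is also independent of $Z'$. Each other row of the gadget has a mark in column $j$ with probability $k/(2s)$. By Markov's inequality, with probability at least $0.99$ these rows have at most $50k$ marks there. In that case Lemma~\ref{lem:gadget}(c) gives
\begin{equation}\label{eq:sep}
  |p^*_i(Z)-p^*_i(Z')|\ge\frac1{60k}.
\end{equation}

Compute $p$ from the output of the algorithm as in Lemma~\ref{lem:series}. Let $\mathcal E$ be the event that $|p_i-p^*_i(Z)|<1/(120k)$. On input $Z$, a correct output violates this inequality for at most a fraction $720k\eps/\ell\le1/10$ of the left vertices. So $\mathcal E$ has probability at least $\frac23\cdot\frac9{10}=0.6$ when the algorithm runs on $Z$. The same argument for $Z'$, together with \eqref{eq:sep}, shows that $\mathcal E$ has probability at most $0.41$ when it runs on $Z'$.

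Hence the two output distributions have expected total variation distance at least $0.19$. This implies $\E\norm{\psi_Z-\psi_{Z'}}\ge0.19$, and Lemma~\ref{lem:adv} gives $T=\Omega(N\sqrt h)$.
\end{proof}

\subsection{Choosing the parameters}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $D=m/n$ is at least $3000$. Otherwise we use only $\lfloor m/3000\rfloor$ of the vertices, which changes the bounds by a constant factor. Put
\[
  \ell=\bigl\lfloor\min\{L,\max\{1,\sqrt{\eps n}\}\}\bigr\rfloor,\qquad
  s_1=\tfrac1{10}\min\{D,n/\ell\},\qquad
  k=\bigl\lfloor\min\{s_1,\ \ell/(7200\eps)\}\bigr\rfloor .
\]
For $\eps_0=10^{-7}$ and large $n$, we have $k\ge300$. Moreover,
\begin{equation}\label{eq:par}
  \frac n\ell\ge\min\bigl\{D,\sqrt{n/\eps}\bigr\},\qquad\qquad
  \frac\ell\eps\ge\frac12\min\bigl\{L/\eps,\sqrt{n/\eps}\bigr\}.
\end{equation}
For (a), take $h=\lfloor s_1/k\rfloor$ and $s=kh$. For (b), take $h=\lfloor D/(10k)\rfloor$ and $s=k$. In both cases let $w$ be the largest multiple of $s$ with $\ell w\le n/5$. Since $s\le n/(10\ell)$, we have $\ell w\ge n/10$.

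The instances use at most $\ell+1+2n/5+n/10\le n$ vertices, and the remaining vertices stay isolated. They list at most $\ell w(3kh+2)\le m$ positions. Their non-zero entries are at least $\omega/s\ge1/n^2$, and they have a routing of mass $\ell\le L$. Proposition~\ref{prp:lower} therefore gives a lower bound of $\Omega(n\sqrt{k^2h})$.

In case (a), $kh\ge s_1/2$. Hence
\[
  k^2h=\Omega\bigl(\min\{D^2,\ n^2/\ell^2,\ D\ell/\eps,\ n/\eps\}\bigr)=\Omega\bigl(\min\{D^2,\ DL/\eps,\ n/\eps\}\bigr).
\]
The second step uses \eqref{eq:par} and the fact that $D\sqrt{n/\eps}$ is the geometric mean of $D^2$ and $n/\eps$.

In case (b), $kh\ge D/20$, and \eqref{eq:par} gives
\[
  k^2h=\Omega\bigl(D\min\{D,\ L/\eps,\ \sqrt{n/\eps}\}\bigr).
\]
Substituting $D=m/n$ yields both bounds.
\end{proof}

By Theorem~\ref{thm:upper}, part (a) is tight up to logarithmic factors in its whole range, and part (b) is tight for $L\le\sqrt{\eps n}$. We have not determined the complexity of the list model for all larger $L$. We also leave open whether the query bounds of Theorem~\ref{thm:upper} can be attained with a comparable number of gates.

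\end{document}
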